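\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\PRT}{\mathsf{PRT}}
\newcommand{\LIN}{\mathsf{LIN}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}

\newenvironment{pnote}{\par\smallskip\small\noindent$\blacktriangleright$}{\hfill$\blacktriangleleft$\par\smallskip}

\begin{document}
\title{Notes on weighted coverings for Kronecker powers of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sergeev bounded the depth-2 complexity of Kronecker powers of a symmetric
matrix, under additional conditions, in terms of the spectral weight of a
covering. We replace the spectral weight by a separately convex minorant
and obtain a bound for every matrix. For boolean matrices and coverings
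produced by deterministic communication protocols, this bound gives the
exact exponent. For the Kneser--Sierpinski matrices that exponent is
$\log_2(\sqrt2+\ln(1+\sqrt2))=1.19886\ldots$ Thus the recent upper bound
of Ye, which we do not improve, is optimal among protocol coverings.
Over any field, we show that the $N\times N$ Kronecker powers of a fixed
$r\times r$ matrix, $r\ge2$, have depth-2 complexity at most
$N^{3/2-1/(64\ln r)+o(1)}$. The saving in the exponent obtained by Alman,
Guan and Padaki was of order $1/(r^2\log r)$.
\end{abstract}

\section{Introduction}

We start with the terminology, which follows~\cite{js,ser}.

A {\it rectangle} $R$ is a matrix of rank~1. Its nonzero entries fill a
submatrix, say with $a$ rows and $b$ columns. The {\it complexity} of $R$
is $w(R)=a+b$, and its {\it spectral weight} is $\sigma(R)=\sqrt{ab}$.
A {\it covering} of a matrix $A$ is a family $F$ of rectangles with
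sum~$A$. Both measures extend to coverings by additivity.

For boolean matrices and rectangles, the sum may be the integer sum, the
disjunction, or the sum modulo~2. This gives $\SUM$-, $\OR$- and
$\XOR$-coverings. When the matrix and the rectangles are over a field, we
speak of $\LIN$-coverings. For each type $\LL$, the least complexity of an
$\LL$-covering of $A$ is denoted by $\LL_2(A)$. It counts the wires of a
depth-2 linear circuit for~$A$.

We need one more type. Take a boolean matrix and split it into two
submatrices by dividing either its rows or its columns. Continue with each
part separately until all parts are constant. The all-1s parts form a
$\SUM$-covering, which we call a {\it protocol covering}, or
$\PRT$-covering. Its rectangles are the accepting leaves of a
deterministic communication protocol.

\begin{pnote}
The coverings of the Kneser--Sierpinski matrices in~\cite{ser} are
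protocol coverings. The basic ones split off one row or column at a time,
and the synthesis procedure runs a new protocol inside each accepting
leaf.
\end{pnote}

Let $A$ be an $r\times r$ matrix and $N=r^n$. We are interested in the
complexity of the Kronecker power $A^{\otimes n}$ as $n\to\infty$.
Developing the method of~\cite{js,agp}, Sergeev~\cite{ser} proved that
$\LL_2(A^{\otimes n})=O(\sigma(F)^n)$ if $A$ is symmetric and its covering
$F$ can be compensated by a suitable second covering. Alman and
Li~\cite{al} found the optimal way to combine given coverings in a
recursion of this kind. Ye~\cite{ye1,ye2} extended the theory by treating
rows and columns of different compositions separately. In these theories,
the general characterizations of the exponent involve coverings of
arbitrarily high powers of~$A$. For $\OR$-coverings, the problem is solved
completely in~\cite{ye2}.

The standard test case is the {\it Kneser--Sierpinski} (disjointness)
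matrix
\[
 D_N=D_2^{\otimes n},\qquad D_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}.
\]
The exponent in the upper bound on $\SUM_2(D_N)$ went through the values
$1.272$~\cite{js}, $1.258$~\cite{agp}, $1.251$~\cite{ser} and
$1.2495$~\cite{al}. The present record $1.198863\ldots$ is due to
Ye~\cite[Theorem~7.7]{ye2}. The known lower bound is
$\log_2\sqrt5=1.1609\ldots$~\cite{js}.

For an arbitrary matrix over a field, the classical bound is $O(N^{3/2})$.
Alman, Guan and Padaki~\cite{agp} improved it to
$N^{3/2-\Omega(1/(r^2\log r))}$, and to $O(N^{1.446})$ for $r=2$. To our
knowledge these are still the best general bounds in depth~2; see the
accounts in~\cite{tom,ye3}. For the Walsh--Hadamard matrices in
particular, the exponent $1.3779$ is known~\cite{ye3}.

In this note we define a number $\tau_\LL(A)$, which depends only on the
coverings of $A$ itself, and prove the following.
\begin{itemize}
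\item For every matrix and every type of coverings,
$\LL_2(A^{\otimes n})\le\tau_\LL(A)^{n+o(n)}$. Up to the factor
$2^{o(n)}$, this contains the theorem of~\cite{ser}. For protocol
coverings of any boolean matrix, the bound is tight (Theorem~\ref{main}).
\item $\PRT_2(D_N)=N^{\log_2(\sqrt2+\ln(1+\sqrt2))+o(1)}$
(Corollary~\ref{corD}).
\item Over any field,
$\LIN_2(A^{\otimes n})\le N^{3/2-1/(64\ln r)+o(1)}$ for all $r\ge2$, and
$\LIN_2(A^{\otimes n})=O(N^{1.416})$ for $r=2$ (Theorem~\ref{field}).
\end{itemize}

We do not lower the record exponent for $\SUM_2(D_N)$. The upper bound in
the second item recovers Ye's value, and the new part is the matching
lower bound for protocols. Whether other $\SUM$-coverings or
$\XOR$-coverings of $D_N$ do better remains open.

\section{The synthesis method}

The method puts weights on rows and columns and splits the weights before
it chooses a covering. The matrix $D_2$ will serve as an example.

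Fix a type $\LL$ and a number $0<\lambda<1$. Throughout, $p=1/\lambda$ and
$q=1/(1-\lambda)$. Let $\alpha$ and $\beta$ be nonnegative vectors indexed
by the rows and by the columns of~$A$. If the rectangles of a covering $F$
occupy the submatrices $P_i\times Q_i$, we set
\[
 \sigma_\lambda(F;\alpha,\beta)
 =\sum_i\bigl\|\alpha|_{P_i}\bigr\|_p\,\bigl\|\beta|_{Q_i}\bigr\|_q,
 \qquad
 \sigma_\lambda(A;\alpha,\beta)=\min_F\sigma_\lambda(F;\alpha,\beta),
\]
with the minimum over all $\LL$-coverings. We omit the weights when both
are the all-1s vector~$\one$. Thus
$\sigma_\lambda(F)=\sum_i|P_i|^\lambda|Q_i|^{1-\lambda}$ is the volume
used in~\cite{al}, and $\sigma_{1/2}(F)=\sigma(F)$. The Kronecker product
of two coverings is a covering of the same type, so
\begin{equation}\label{submult}
 \sigma_\lambda(A\otimes A';\alpha\otimes\alpha',\beta\otimes\beta')
 \le\sigma_\lambda(A;\alpha,\beta)\,\sigma_\lambda(A';\alpha',\beta').
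\end{equation}

A nonnegative function $\Psi(\alpha,\beta)$ of two nonnegative vectors is
called a {\it gauge} if, in each argument separately, it is nondecreasing,
homogeneous of degree~1, and subadditive. Define
\[
 \tau_\LL(A)=\sup_{0<\lambda<1}\ \sup\bigl\{\Psi(\one,\one):\
 \Psi\text{ is a gauge and }\Psi\le\sigma_\lambda(A;\cdot,\cdot)\bigr\}.
\]
In particular,
\begin{equation}\label{triv}
 \tau_\LL(A)\le\sup_\lambda\sigma_\lambda(A).
\end{equation}
To get a better estimate, we may write a weight vector as a sum, choose a
different covering for each summand, and repeat.

\begin{pnote}
Let $A=D_2$, $\LL=\SUM$ and $\lambda=1/2$. The best covering has spectral
weight $1+\sqrt2>2.414$. Now split the row weights as
$(1,1)=(\frac12,0)+(\frac12,1)$. Cover by rows for the first summand and
by columns for the second. This gives
$\Psi(\one,\one)\le(\sqrt2+\sqrt5+1)/2<2.326$.
\end{pnote}

\begin{theorem}\label{main}
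Let $A$ be a nonzero $r\times r$ matrix. Suppose that either $A$ is
boolean and $\LL\in\{\SUM,\OR,\XOR,\PRT\}$, or $A$ is over a field and
$\LL=\LIN$. Then
\[
 \LL_2(A^{\otimes n})\le\tau_\LL(A)^n\cdot2^{o(n)}.
\]
Moreover, if $A$ is boolean, then for every $n\ge1$,
\[
 \PRT_2(A^{\otimes n})\ge\tau_\PRT(A)^n.
\]
\end{theorem}

\begin{pnote}
The hypotheses of~\cite[Theorem~1]{ser} provide the following. The matrix
$A$ is symmetric, and it has coverings $F$ and $G$. For some $x<0$ we have
$\sigma_{1/2+x}(F)=\sigma(F)$, the formula for $\sigma_\lambda(F)$ being
used for all real~$\lambda$. The number $\mu=\sigma_0(G)/\sigma(G)$
satisfies $\mu<1$ and $\sigma(G)\mu^{-2x}<\sigma(F)$.

By convexity in $\lambda$, we get $\sigma_\lambda(F)\le\sigma(F)$ for
$1/2+x\le\lambda\le1/2$. For $0<\lambda<1/2+x$, H\"older's inequality
gives $\sigma_\lambda(G)\le\sigma(G)\mu^{1-2\lambda}<\sigma(F)$. The
transposed coverings serve for $\lambda>1/2$. So already~(\ref{triv})
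yields $\tau_\LL(A)\le\sigma(F)$.
\end{pnote}

The proof has three parts. In the first we show that the growth rate of
$\sigma_\lambda$ is a gauge. The rounding used there is a weighted and
general form of the superset covering step of Ye~\cite[Section~7]{ye2},
which goes back to~\cite{fv}. Splitting operations and protocols are also
studied, in terms of joint types, in~\cite[Section~8]{ye2}. The second
part passes from $\sigma_\lambda$ to complexity. This is the duality
theorem of Alman and Li~\cite{al}, for which we include a short proof.
The third part is the lower bound. The theorem has an analogue in
information complexity, where the amortized cost of communication is
described by separately concave functions~\cite{br,bgpw,mi}.

\begin{proof}
{\bf I.} Let $B$ be any matrix with $m$ rows, and let
$\alpha=\alpha_1+\ldots+\alpha_k$ with all $\alpha_j\ge0$. Put
$s_j=\sigma_\lambda(B;\alpha_j,\beta)$. We claim that
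\begin{equation}\label{round}
 \sigma_\lambda(B;\alpha,\beta)\le4\ln(4m)\ln(4k)\,(s_1+\ldots+s_k).
\end{equation}

Take independent random numbers $\xi_1,\ldots,\xi_k$, uniform in $(0,1)$,
and put $\Lambda=\ln(4m)$. Call an index $j$ {\it available} for a row $x$
if
\[
 \xi_j\,\alpha(x)\le\Lambda\,\alpha_j(x).
\]
If $\alpha(x)=0$, every index is available. Otherwise $j$ is available
with probability $\min\{1,\Lambda\alpha_j(x)/\alpha(x)\}$, so the
probability that no index is available for $x$ is at most
$e^{-\Lambda}=1/(4m)$.

Let $Z$ be the sum of $s_j/\xi_j$ over those $j$ for which
$\xi_j\ge1/(4k)$. Its mean is $\ln(4k)\sum_js_j$. Each of the following
three events has probability at most $1/4$: some row has no available
index; some $\xi_j$ is less than $1/(4k)$; $Z$ exceeds four times its
mean. Fix an outcome in which none of them occurs.

Assign each row to one available index, and let $X_j$ be the set of rows
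assigned to~$j$. Take a covering of $B$ attaining $s_j$ and restrict it to
the rows~$X_j$. The union of these restrictions is a covering of $B$ of
the same type. (For $\LL=\PRT$, the protocol begins by splitting the rows
into the sets~$X_j$.) On $X_j$ we have
$\alpha\le(\Lambda/\xi_j)\alpha_j$. Hence the union has weight at most
$\Lambda Z$, which proves~(\ref{round}).

Now define
\[
 \Phi_\lambda(\alpha,\beta)=\lim_{n\to\infty}
 \sigma_\lambda(A^{\otimes n};\alpha^{\otimes n},\beta^{\otimes n})^{1/n}.
\]
By~(\ref{submult}) and Fekete's lemma, the limit exists and is at most
$\sigma_\lambda(A;\alpha,\beta)$. It is nondecreasing and homogeneous in
each argument.

To check subadditivity, let $\alpha=\alpha'+\alpha''$ and take any
$f'>\Phi_\lambda(\alpha',\beta)$ and $f''>\Phi_\lambda(\alpha'',\beta)$.
Expand $\alpha^{\otimes n}$ into $2^n$ Kronecker products. Consider a
product $\gamma$ with $i$ factors $\alpha'$ and $n-i$ factors~$\alpha''$.
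Permuting the factors and using~(\ref{submult}), we get
$\sigma_\lambda(A^{\otimes n};\gamma,\beta^{\otimes n})\le
C(f')^i(f'')^{n-i}$, where $C$ does not depend on $i$ or~$n$.
By~(\ref{round}),
\[
 \sigma_\lambda(A^{\otimes n};\alpha^{\otimes n},\beta^{\otimes n})
 \le O(n^2)\,(f'+f'')^n.
\]
So $\Phi_\lambda$ is subadditive in $\alpha$. The same argument applies to
columns. Thus $\Phi_\lambda$ is a gauge, and
\begin{equation}\label{phi}
 \Phi_\lambda(\one,\one)\le\tau_\LL(A)\qquad\text{for all }0<\lambda<1.
\end{equation}

{\bf II.} Write $\tau=\tau_\LL(A)$ and fix $\delta>0$. Choose a finite
$\delta$-net in $(0,1)$. By~(\ref{phi}), there is $k$ such that the matrix
$B=A^{\otimes k}$ satisfies $\sigma_{\lambda'}(B)\le(\tau+\delta)^k$ at
every point $\lambda'$ of the net. The sides of a rectangle in $B$ are at
most $r^k$, so
$\sigma_\lambda(F)\le r^{k|\lambda-\lambda'|}\sigma_{\lambda'}(F)$. Hence
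for every $\lambda\in(0,1)$ there is a covering $F_\lambda$ of $B$ with
\[
 \sigma_\lambda(F_\lambda)\le\rho,\qquad
 \rho=\bigl(r^\delta(\tau+\delta)\bigr)^k.
\]

We construct a covering of $B^{\otimes m}$ in $m$ steps, starting from one
$1\times1$ rectangle. Put $\varepsilon=m^{-1/2}$, and give an $a\times b$
rectangle the potential
\[
 \psi(a,b)=(a^\varepsilon+b^\varepsilon)^{1/\varepsilon}.
\]
At each step, replace every current $a\times b$ rectangle $R$ by
$R\otimes F_\lambda$, where
$\lambda=a^\varepsilon/(a^\varepsilon+b^\varepsilon)$. This preserves the
type of the covering. For an $a'\times b'$ rectangle of $F_\lambda$,
\[
 \frac{\psi(aa',bb')}{\psi(a,b)}
 =\bigl(\lambda(a')^\varepsilon+(1-\lambda)(b')^\varepsilon\bigr)^{1/\varepsilon}
 \le(a')^\lambda(b')^{1-\lambda}\,e^{\varepsilon(k\ln r)^2/8}.
\]
The inequality is Hoeffding's lemma for a random variable that takes the
values $\ln a'$ and $\ln b'$ with probabilities $\lambda$ and $1-\lambda$.

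Therefore one step multiplies the total potential by at most
$\rho\,e^{\varepsilon(k\ln r)^2/8}$. The initial potential is
$2^{1/\varepsilon}$, and $a+b\le2\psi(a,b)$. We obtain
$\LL_2(B^{\otimes m})\le\rho^m e^{O(\sqrt m)}$. Fewer than $k$ additional
factors $A$ change the complexity by a bounded factor. Since $\delta$ is
arbitrary, the upper bound follows.

{\bf III.} Let $\LL=\PRT$ and fix~$\lambda$. Say that a gauge $\Psi$
{\it fits} a boolean matrix $A$ if
\begin{itemize}
\item[(a)] $\Psi(e_x,e_y)=0$ whenever $A[x,y]=0$, where $e_x$ and $e_y$
are unit vectors;
\item[(b)] $\Psi(\alpha,\beta)\le\|\alpha\|_p\|\beta\|_q$ whenever the
supports of $\alpha$ and $\beta$ span an all-1s submatrix of~$A$.
\end{itemize}

A gauge fits $A$ if and only if $\Psi\le\sigma_\lambda(A;\cdot,\cdot)$.
Indeed, any constant submatrix is a leaf of some protocol. If the weights
are supported on this submatrix, all other leaves have weight~0. So the
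inequality implies (a) and~(b). Conversely, apply subadditivity at every
split of a given protocol. The all-0s leaves contribute nothing, by~(a)
and subadditivity. The all-1s leaves are bounded by~(b).

The main step is the following product construction.
\begin{quote}
{\it If gauges $\Psi_1,\Psi_2$ fit $A_1,A_2$, then some gauge $\Psi$ fits
$A_1\otimes A_2$ and satisfies
$\Psi(\one,\one)\ge\Psi_1(\one,\one)\Psi_2(\one,\one)$.}
\end{quote}

Let $h$ be a nondecreasing, homogeneous and subadditive function of a
nonnegative vector. Denote by $K(h)$ the set of vectors $\omega\ge0$ such
that $\langle\omega,z\rangle\le h(z)$ for all $z\ge0$. The function
$z\mapsto h(|z|)$ is a seminorm, so the Hahn--Banach theorem gives
\begin{equation}\label{hb}
 h(z)=\max_{\omega\in K(h)}\langle\omega,z\rangle\qquad(z\ge0).
\end{equation}

Let $X_i$ and $Y_i$ be the sets of rows and columns of~$A_i$. Take weights
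$\alpha$ on $X_1\times X_2$ and $\beta$ on $Y_1\times Y_2$. For
$x\in X_1$ and $y\in Y_2$ put $\alpha_x=\alpha(x,\cdot)$ and
$\beta_y=\beta(\cdot,y)$. Consider the pairs of $X_1\times Y_2$ matrices
$U,V$ such that
\[
 U[x,\cdot]\in K\bigl(\Psi_2(\alpha_x,\cdot)\bigr)\ \text{ for all }x,
 \qquad
 V[\cdot,y]\in K\bigl(\Psi_1(\cdot,\beta_y)\bigr)\ \text{ for all }y,
\]
and define
\[
 \Psi(\alpha,\beta)=\max_{U,V}\sum_{x\in X_1,\ y\in Y_2}U[x,y]\,V[x,y].
\]
Maximizing over one matrix at a time and using~(\ref{hb}), we find
\[
 \Psi(\alpha,\beta)=\max_V\sum_x\Psi_2\bigl(\alpha_x,V[x,\cdot]\bigr)
 =\max_U\sum_y\Psi_1\bigl(U[\cdot,y],\beta_y\bigr).
\]
The range of $V$ does not depend on~$\alpha$. So the first expression is
nondecreasing, homogeneous and subadditive in~$\alpha$. The second
expression gives the same properties in~$\beta$. Hence $\Psi$ is a gauge.

To check~(a), let $\alpha$ and $\beta$ be the unit vectors at $(x,x')$ and
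$(y',y)$. Then $U$ vanishes outside row $x$, and $V$ vanishes outside
column~$y$. Consequently
$\Psi(\alpha,\beta)\le\Psi_2(e_{x'},e_y)\,\Psi_1(e_x,e_{y'})$. This is
zero if $A_1[x,y']A_2[x',y]=0$.

To check~(b), let the supports of $\alpha$ and $\beta$ span a nonempty
all-1s submatrix. Let $P_i\subseteq X_i$ and $Q_i\subseteq Y_i$ be their
projections. Then $P_i\times Q_i$ is an all-1s submatrix of $A_i$ for
$i=1,2$. The matrix $U$ vanishes outside the rows $P_1$, and $V$ vanishes
outside the columns~$Q_2$. So only the entries in $P_1\times Q_2$
contribute to~$\Psi$. Property~(b) for $\Psi_2$ and $\Psi_1$, together
with the duality of the $p$- and $q$-norms, gives
\[
 \|U[x,Q_2]\|_p\le\|\alpha_x\|_p,\qquad
 \|V[P_1,y]\|_q\le\|\beta_y\|_q .
\]
H\"older's inequality on $P_1\times Q_2$ now yields
$\Psi(\alpha,\beta)\le\|\alpha\|_p\|\beta\|_q$.

Finally, let $\alpha=\one$ and $\beta=\one$. By~(\ref{hb}), there are
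$\omega\in K(\Psi_2(\one,\cdot))$ and $\eta\in K(\Psi_1(\cdot,\one))$
whose coordinates sum to $\Psi_2(\one,\one)$ and $\Psi_1(\one,\one)$,
respectively. The choice $U[x,y]=\omega(y)$, $V[x,y]=\eta(x)$ gives the
required lower bound on $\Psi(\one,\one)$. The construction is complete.

By induction on $n$, every gauge $\Psi\le\sigma_\lambda(A;\cdot,\cdot)$
and every protocol covering $F$ of $A^{\otimes n}$ satisfy
\begin{equation}\label{low}
 w(F)\ge\sigma_\lambda(F)\ge\Psi(\one,\one)^n.
\end{equation}
It remains to take the supremum over $\Psi$ and~$\lambda$.
\end{proof}

\section{Protocol coverings of the Kneser--Sierpinski matrices}

For $D_2$ the quantity in Theorem~\ref{main} has a closed form. Put
\[
 \kappa=2\int_0^1\sqrt{1+u^2}\,du=\sqrt2+\ln(1+\sqrt2)=2.29558\ldots
\]
The splitting below alternates small steps on the two sides. It
corresponds to the iteration in~\cite[Section~7]{ye2} and resembles the
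``buzzer'' protocol for conjunction from~\cite{bgpw}.

\begin{theorem}\label{disj}
$\tau_\PRT(D_2)=\kappa$.
\end{theorem}

\begin{proof}
{\bf I.} Let $\Psi\le\sigma_\lambda(D_2;\cdot,\cdot)$ be a gauge, and
write $f(u,v)=\Psi\bigl((u,1),(v,1)\bigr)$. Then $f(0,0)=0$. The first row
and the first column of $D_2$ consist of ones. Hence for $u'\le u$ and
$v'\le v$, subadditivity gives
\begin{align*}
 f(u,v)&\le f(u',v)+(u-u')(1+v^q)^{1-\lambda},\\
 f(u,v)&\le f(u,v')+(v-v')(1+u^p)^{\lambda}.
\end{align*}
Apply these inequalities alternately along a staircase that approximates
the curve $u=z^\lambda$, $v=z^{1-\lambda}$, $0\le z\le1$. In the limit we
get $\Psi(\one,\one)\le I(\lambda)$, where
\[
 I(\lambda)=\int_0^1(1+z)^{1-\lambda}\,d(z^\lambda)
 +\int_0^1(1+z)^\lambda\,d(z^{1-\lambda}).
\]
Clearly $I(1/2)=\kappa$. We show that this is the maximum.

After integration by parts, the first integral becomes
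\[
 1+(1-\lambda)\int_0^1\frac{1-z^\lambda}{(1+z)^\lambda}\,dz
 =1+\lambda(1-\lambda)\int_0^1\int_{z/(1+z)}^{1/(1+z)}y^{\lambda-1}\,dy\,dz.
\]
Treat the second integral in the same way and change the order of
integration. With $\lambda=1/2+\varepsilon$ and
$m(y)=\min\{\frac y{1-y},\frac{1-y}y\}$, the result is
\[
 I(\lambda)=2+(1-4\varepsilon^2)M(\varepsilon),\qquad
 M(\varepsilon)=\int_0^1\frac{\cosh(\varepsilon\ln y)}{2\sqrt y}\,m(y)\,dy.
\]
Here $M(0)=\kappa-2>0.29$, and
\[
 M(1/2)=\frac14\int_0^1\Bigl(1+\frac1y\Bigr)m(y)\,dy=\frac{\ln2}2<2M(0).
\]
The function $M$ is a power series in $\varepsilon^2$ with nonnegative
coefficients, so it is convex in~$\varepsilon^2$. Therefore
$M(\varepsilon)\le(1+4\varepsilon^2)M(0)$ for $|\varepsilon|\le1/2$, and
$I(\lambda)\le2+M(0)=\kappa$.

{\bf II.} For the lower bound we exhibit a gauge that fits $D_2$ at
$\lambda=1/2$. For $\pi/4\le\varphi\le\pi/2$, put
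\[
 W_\varphi=\begin{bmatrix}\cos\varphi&\sin\varphi\\
 \sin\varphi&g(\varphi)\end{bmatrix},\qquad
 g(\varphi)=\ln\cot\frac\varphi2-\cos\varphi .
\]
We have $g(\pi/2)=0$ and $g'(\varphi)=-\cos^2\varphi/\sin\varphi$. So the
entries of $W_\varphi$ are nonnegative. For $\alpha=(\alpha_0,\alpha_1)$
and $\beta=(\beta_0,\beta_1)$,
\begin{equation}\label{der}
 \frac d{d\varphi}\,\alpha^TW_\varphi\beta
 =-\frac{(\alpha_0\sin\varphi-\alpha_1\cos\varphi)
 (\beta_0\sin\varphi-\beta_1\cos\varphi)}{\sin\varphi}.
\end{equation}
Let $\varphi_\alpha$ be the least $\varphi\in[\pi/4,\pi/2]$ such that
$\alpha_0\sin\varphi\ge\alpha_1\cos\varphi$, and define $\varphi_\beta$ in
the same way. Set
\[
 \Psi(\alpha,\beta)=\alpha^TW_{\max(\varphi_\alpha,\varphi_\beta)}\,\beta .
\]
On the interval $[\varphi_\beta,\pi/2]$, the derivative~(\ref{der}) is
nonnegative to the left of $\varphi_\alpha$ and nonpositive to the right
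of it. The same holds with $\alpha$ and $\beta$ exchanged. Thus
\[
 \Psi(\alpha,\beta)
 =\max_{\varphi_\beta\le\varphi\le\pi/2}\alpha^TW_\varphi\beta
 =\max_{\varphi_\alpha\le\varphi\le\pi/2}\alpha^TW_\varphi\beta .
\]
In each argument, $\Psi$ is a maximum of linear forms with nonnegative
coefficients. So it is a gauge.

At $\alpha=\beta=(0,1)$ its value is $g(\pi/2)=0$, which is property~(a).
An all-1s submatrix of $D_2$ lies in the first row or in the first column.
That row and that column of $W_\varphi$ have Euclidean norm~1, so (b)
follows from the Cauchy--Schwarz inequality. Finally,
$\Psi(\one,\one)=3/\sqrt2+g(\pi/4)=\kappa$.
\end{proof}

\begin{corol}\label{corD}
$\PRT_2(D_N)=N^{\log_2\kappa+o(1)}$, where $\log_2\kappa=1.19886\ldots$
Moreover, for all $N=2^n$, every protocol covering of $D_N$ has spectral
weight at least~$\kappa^n$.
\end{corol}

The second statement is~(\ref{low}) for the gauge just constructed. It
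shows that no protocol covering of any matrix $D_r$, used as the basic
covering in~\cite{ser}, can give an exponent below $\log_2\kappa$.

\section{Coverings of arbitrary matrices over a field}

In this section $\LL=\LIN$. The covering by columns has spectral weight at
most $r^{3/2}$, and for some matrices nothing better exists. For them, a
bound of the form $\sigma(F)^n$, with $F$ a covering of $A$, gives only
$N^{3/2}$.

\begin{pnote}
Let $r\ge3$, and let the entries of $A$ be algebraically independent over
the prime field. An $a\times b$ rectangle depends on $a+b-1$ parameters,
and a covering needs at least $r^2$ parameters in total. Since
$a+b-1\le\sqrt{rab}$ for $1\le a,b\le r$, every covering has spectral
weight at least $r^{3/2}$.
\end{pnote}

Nevertheless, we can save a constant factor, independent of $r$, for each
Kronecker factor.

\begin{theorem}\label{field}
Let $A$ be a fixed $r\times r$ matrix over a field, $r\ge2$, and let
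$N=r^n$. Then
\[
 \LIN_2(A^{\otimes n})\le N^{3/2-1/(64\ln r)+o(1)}.
\]
For every $c>16$ and all $r\ge r_0(c)$, the constant $64$ can be replaced
by~$c$. For $r=2$, the complexity is at most
$N^{\log_2(8/3)+o(1)}=O(N^{1.416})$.
\end{theorem}

For small $r$ we split the weights. For large $r$ we write a power of $A$
as a cheap matrix plus a sparse one. Such decompositions were brought to
this problem by Alman~\cite{alm}. Ours is a multivariate version of the
interpolation that Alman and Williams~\cite{aw} applied to the
Walsh--Hadamard matrices. The point is to interpolate on an $\ell_1$-ball,
so that neither the degree nor the error exponent depends on~$r$.

\begin{proof}
We may assume that $A\ne0$.

{\bf I.} Put $m=r-1$. We first show that
\begin{equation}\label{pivot}
 \tau_\LIN(A)\le r^2\,\frac{1+\sqrt m}{r+\sqrt m}.
\end{equation}
Fix $\lambda$, and set
\[
 z=\frac m{(1+\sqrt m)^2},\qquad s=(z/m)^\lambda,\qquad t=(z/m)^{1-\lambda}.
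\]
Let $\alpha_x$ be the vector with 1 in position $x$ and $s$ elsewhere. Let
$\beta_y$ be the vector with 1 in position $y$ and $t$ elsewhere. We
estimate $\sigma_\lambda(A;\alpha_x,\beta_y)$.

If $A[x,y]\ne0$, subtract from $A$ the rectangle that agrees with $A$ in
row $x$ and in column~$y$. Its weight is at most
$\|\alpha_x\|_p\|\beta_y\|_q=1+z$. If $A[x,y]=0$, subtract this row and
this column as separate rectangles. Their total weight is at most
$z^{1-\lambda}+z^\lambda\le1+z$.

In both cases the remainder lies in an $m\times m$ submatrix with row
weights $s$ and column weights~$t$. The better of its coverings by rows
and by columns has weight at most $st\,m^{3/2}=z\sqrt m$. Hence
\[
 \sigma_\lambda(A;\alpha_x,\beta_y)\le1+z(1+\sqrt m)=1+\sqrt{mz}.
\]
Next, $\sum_x\alpha_x=(1+ms)\one$ and $\sum_y\beta_y=(1+mt)\one$, and
$(1+ms)(1+mt)\ge(1+\sqrt{mz})^2$. So every gauge
$\Psi\le\sigma_\lambda(A;\cdot,\cdot)$ satisfies
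\[
 \Psi(\one,\one)\le\frac{\sum_{x,y}\Psi(\alpha_x,\beta_y)}{(1+ms)(1+mt)}
 \le\frac{r^2}{1+\sqrt{mz}},
\]
which is~(\ref{pivot}).

{\bf II.} Fix a rational $\theta\in(0,1)$, and take $k$ such that
$d=\theta k$ and $\nu=k/r^2$ are integers. Let $\Omega=[r]\times[r]$. For
$x,y\in[r]^k$ and $\omega\in\Omega$, let $c_\omega$ be the number of
positions $i$ with $(x_i,y_i)=\omega$. The entry
$A^{\otimes k}[x,y]=\prod_\omega A[\omega]^{c_\omega}$ depends only on the
vector $\bar c=(c_\omega)_{\omega\in\Omega}$. Denote it by $f(\bar c)$,
and extend $f$ arbitrarily to~$\mathbb Z^\Omega$.

Enumerate the integers as
\[
 (z_0,z_1,z_2,z_3,\ldots)=(\nu,\ \nu+1,\ \nu-1,\ \nu+2,\ \ldots).
\]
The index of an integer $z$ in this list is at most $2|z-\nu|$. For
$j\ge1$, the numbers $z_0,\ldots,z_{j-1}$ form an interval; let $l_j$ be
its left end. Put $T_0=1$ and $T_j(z)=\binom{z-l_j}{j}$. The polynomial
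$T_j$ takes integer values on~$\mathbb Z$. It vanishes at
$z_0,\ldots,z_{j-1}$, and $T_j(z_j)=\pm1$.

For a vector $\bar\jmath=(j_\omega)$ of nonnegative integers with sum
$|\bar\jmath|\le d$, put
\[
 T_{\bar\jmath}(\bar c)=\prod_\omega T_{j_\omega}(c_\omega),\qquad
 z_{\bar\jmath}=(z_{j_\omega})_{\omega\in\Omega}.
\]
Then $T_{\bar\jmath}(z_{\bar\imath})=0$ unless $\bar\imath\ge\bar\jmath$
in every coordinate, and $T_{\bar\jmath}(z_{\bar\jmath})=\pm1$. The matrix
of these values is triangular and invertible over~$\mathbb Z$. So, over
any field, some linear combination $g$ of the functions $T_{\bar\jmath}$
agrees with $f$ at all points $z_{\bar\jmath}$ with $|\bar\jmath|\le d$.
In particular,
\begin{equation}\label{agree}
 g(\bar c)=f(\bar c)\qquad\text{whenever}\quad
 \sum_\omega|c_\omega-\nu|\le d/2.
\end{equation}
Write $A^{\otimes k}=G+S$, where $G[x,y]=g(\bar c)$. We cover the two
summands for $\lambda\le1/2$. For $\lambda>1/2$, exchange the roles of
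rows and columns.

By Vandermonde's convolution, $T_j(z)$ is an integer combination of the
polynomials $\binom zi$ with $i\le j$. Hence $g$ is a linear combination
of the products $\prod_\omega\binom{c_\omega}{i_\omega}$ with
$\sum_\omega i_\omega\le d$. Such a product counts the sets of positions
in which each pair $\omega$ occurs exactly $i_\omega$ times. It is
therefore a sum of functions of at most $d$ pairs $(x_i,y_i)$ each.
Collecting terms, we get
\[
 G=\sum_{J\subseteq[k],\ |J|=d}G_J,
\]
where $G_J[x,y]$ depends only on the positions in~$J$. The columns of
$G_J$ form $r^d$ groups of $r^{k-d}$ equal columns. Each group is a
rectangle or zero. Thus
\begin{equation}\label{cheap}
 \sigma_\lambda(G)\le\binom kd\,r^d\,r^{\lambda k}\,r^{(1-\lambda)(k-d)}
 \le2^k\,r^{k+d/2}.
\end{equation}

If $S[x,y]\ne0$, then $\sum_\omega|c_\omega-\nu|>d/2$ by~(\ref{agree}).
Since $\sum_\omega(c_\omega-\nu)=0$, there is a set
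$\Omega'\subseteq\Omega$ with
$\sum_{\omega\in\Omega'}(c_\omega-\nu)>d/4$. For a fixed $\Omega'$ and
uniformly random $x,y$, Hoeffding's inequality bounds the probability of
this event by $e^{-d^2/(8k)}$. Consequently, the average number of nonzero
entries in a column of $S$ is at most
\[
 h=2^{r^2}\bigl(re^{-\theta^2/8}\bigr)^k.
\]
Note that $h\ge1$. Cover $S$ by columns. By the concavity of
$a\mapsto a^\lambda$,
\begin{equation}\label{sparse}
 \sigma_\lambda(S)\le r^kh^\lambda\le r^k\sqrt h .
\end{equation}

Combining (\ref{triv}), (\ref{cheap}) and~(\ref{sparse}), we obtain
\[
 \tau_\LIN(A^{\otimes k})\le\bigl(1+2^{r^2/2}\bigr)\bigl(\gamma r^{3/2}\bigr)^k,
 \qquad
 \gamma=\max\bigl\{e^{-\theta^2/16},\ 2r^{-(1-\theta)/2}\bigr\}.
\]
Apply Theorem~\ref{main} to $A^{\otimes k}$ and let $k$ grow. As before,
a bounded number of additional factors $A$ does not matter, so
\begin{equation}\label{large}
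 \LIN_2(A^{\otimes n})\le\bigl(\gamma r^{3/2}\bigr)^n\cdot2^{o(n)}.
\end{equation}

{\bf III.} For $r\ge18$, take $\theta=1/2$ in~(\ref{large}). Then
$2r^{-1/4}<0.98<e^{-1/64}$, so $\gamma=e^{-1/64}$.

For $2\le r\le17$, use~(\ref{pivot}) and Theorem~\ref{main}. Put
$u=\sqrt{r-1}\in[1,4]$. The square of the ratio of the bound~(\ref{pivot})
to $r^{3/2}$ is
\[
 \frac{(u^2+1)(u+1)^2}{(u^2+u+1)^2}=1-\frac1{(u+1+1/u)^2}
 \le1-\frac{16}{441}<e^{-1/32}.
\]
In both cases the complexity is at most
$(e^{-1/64}r^{3/2})^n\cdot2^{o(n)}$, which is the first claim.

For any fixed $\theta<1$ and all sufficiently large $r$, we have
$\gamma=e^{-\theta^2/16}$. This gives the second claim. For $r=2$, the
right side of~(\ref{pivot}) equals $8/3$, which gives the third.
\end{proof}

We do not know whether a single exponent below $3/2$ serves for all~$r$.

\end{document}
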